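# Higher-order test utilities with sharp regret bounds for extreme multi-label classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Macro-averaged metrics budgeted at $k$ measure long-tail performance in extreme multi-label classification. Schultheis et al. (2023) optimize them on a fixed set of $n$ test instances by replacing the confusion matrix with its expectation. Their regret bound has an approximation term of order $1/\sqrt n$, which is vacuous for rare labels, and an estimation term that charges the errors on all $m$ labels. We improve both terms. Caching $r\ge2$ power sums per label reduces the first to order $e^{-cr}/n$ for Lipschitz utilities, and to $e^{-cr}$ for every bounded macro-average, whatever the label frequencies. In the second, only $k$ errors per instance are charged in full. We show that none of the resulting terms can be removed. In particular, $\Theta(\log(1/\varepsilon))$ additive statistics per label are necessary and sufficient for macro-F1 regret $\varepsilon$ with exact probabilities. For the standard metrics, a quadrature version of the objective costs $O(r^2)$ evaluations of the metric per label.

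## 1 Introduction

In extreme multi-label classification (XMLC), each instance is assigned $k$ out of a very large number $m$ of labels, most of which are rare. Schultheis et al. [1] proposed to evaluate such predictions with macro-averages, and to optimize them in the *expected test utility* (ETU) framework. Following [2], they maximize a *semi-empirical* objective, in which the metric is applied to the expected confusion matrix. This objective depends on a few sums per label, which are cheap to update during block coordinate ascent.

Their main result [1, Theorem 5.2] bounds the regret of its maximizer. Let $\boldsymbol\xi_i$ be the error in the estimated label probabilities of instance $i$. If all labels share a Lipschitz constant $L$, the bound reads

$$
\mathrm{Reg}\le L\frac{m}{\sqrt n}+2L\frac{\sqrt m}{n}\sum_{i=1}^n\|\boldsymbol\xi_i\|_2. \tag{1}
$$

The second term does not use the budget $k$. The first is uninformative in the tail: for macro-recall or macro-F1, a label with $\mu_j$ expected positives contributes order $\sqrt n/(m\mu_j)$. On Amazon-670K, $\sqrt n\approx390$, and the average label has about $1.2$ positives in the test set.

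**Table 1.** Regret with exact probabilities, up to constant factors, using $r\ge2$ cached power sums.

| Utility | Bound of [1] | This paper |
|---|---|---|
| Lipschitz with constant $L$ | $mL/\sqrt n$ | $mLe^{-cr}/n$ |
| Macro-recall, -$F_\beta$, -Jaccard | $\frac1m\sum_j\sqrt n/\mu_j$ | $\frac1m\sum_je^{-cr}/(1+\mu_j)$ |
| Any bounded macro-average | not covered | $e^{-cr}$ |

For binary problems, exact ETU optimization takes quadratic or cubic time [3, 4]. Later work on budgeted metrics treats the population framework [5] and online prediction [6]. For i.i.d. instances, Kotłowski et al. [7] obtain expected ETU regret $O(\ln n/n)$ for smooth concave utilities and $\tilde O(n^{-1/2})$ for linear-fractional ones. For the Dice (F1) score, Dai and Li [8] use a refined normal approximation. Wang and Dai [9] give a first-order approximation with error $2/(\mu+Q)$, where $\mu$ and $Q$ count expected and predicted positives. These results do not give a rate faster than $n^{-1/2}$ for general Lipschitz utilities.

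Our approach builds on signed-measure expansions for sums of Bernoulli variables [10, 11]. The closest probabilistic result is due to Daskalakis and Papadimitriou [12]: two such sums, with parameters in $[0,1/2]$ and the same first $r$ power sums, are within total variation $13(r+1)^{1/4}2^{-(r+1)/2}$. That logarithmically many moments determine a bounded expectation is therefore their insight. Applied to a Lipschitz utility, however, such a bound loses a factor of the standard deviation, which restores the $1/\sqrt n$. We need a weighted Wasserstein bound that is uniform in the variance.

In this paper, we construct an objective $\Psi_r$ from $r$ power sums per label. Under the assumptions of (1), its maximizer satisfies

$$
\mathrm{Reg}\le CL\Bigg(\frac{me^{-cr}}{n}+\frac{\sqrt k}{n}\sum_i\|\boldsymbol\xi_i\|_2+\frac1n\sum_j\Big(\Big|\sum_i\xi_{ij}\Big|+\min\{E_j,\sqrt{E_j}\}\Big)\Bigg), \tag{2}
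$$

where $E_j=\sum_i|\xi_{ij}|$. One statistic more than in [1] thus turns $1/\sqrt n$ into $1/n$, and further statistics give exponential gains. The general theorem needs no regularity assumption on the utility. We complement it with lower bounds and with a fast evaluation scheme.

## 2 Setup and notation

We use the model of [1]. The test instances are fixed, their label vectors are independent, and $\eta_{ij}=\mathbb P(y_{ij}=1)$. Given estimates $\hat\eta_{ij}\in[0,1]$, put

$$
\xi_{ij}=\hat\eta_{ij}-\eta_{ij},\qquad E_j=\sum_i|\xi_{ij}|,\qquad \mu_j=\sum_i\eta_{ij},\qquad \hat\mu_j=\sum_i\hat\eta_{ij}.
$$

A prediction $\hat Y\in\{0,1\}^{n\times m}$ has $k$ ones in each row. Let $I_j=\{i:\hat y_{ij}=1\}$ and $Q_j=|I_j|$. The true positives $T_j=\sum_{i\in I_j}y_{ij}$ and the false negatives $N_j=\sum_{i\notin I_j}y_{ij}$ are independent.

The utility of label $j$ is a function $\psi^j(t,q,p)$ of the rates of true positives, predicted positives and actual positives. For a macro-average, $\psi^j$ includes the factor $1/m$, and $0/0$ is assigned a fixed value in $[0,1]$. In terms of counts, we write

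$$
f^j_Q(a,b)=\psi^j\Big(\frac an,\frac Qn,\frac{a+b}n\Big),\qquad 0\le a\le Q,\quad 0\le b\le n-Q.
$$

We extend $f^j_Q$ beyond this rectangle by clipping each argument to its range. The objective and the regret are

$$
\Psi_{\rm ETU}(\hat Y)=\sum_j\mathbb E f^j_{Q_j}(T_j,N_j),\qquad \mathrm{Reg}(\hat Y)=\max\Psi_{\rm ETU}-\Psi_{\rm ETU}(\hat Y).
$$

A utility is *$p$-Lipschitz* [1, 2] if

$$
|\psi(t,q,p)-\psi(t',q',p')|\le L_t(p)|t-t'|+L_q(p)|q-q'|+L_p(p)|p-p'|
$$

for $p\in(0,1)$. As in the proofs of [1], we allow $p'\in[0,1]$. With $\Lambda_j=L^j_t+L^j_p$, the sharpest form of the bound in [1, Appendix C.3] is

$$
\mathrm{Reg}\le\sum_j\frac{\Lambda_j(\mu_j/n)}{n}\big(\sqrt n+2E_j\big). \tag{3}
$$

Throughout, $n\ge2$, and $C,c>0$ are absolute constants that may change between occurrences (for $F_\beta$ they may depend on $\beta$). We write $\Delta g(x)=g(x+1)-g(x)$, and $\Delta_1,\Delta_2$ for differences in the two arguments of $f$. The norm $\|\cdot\|_{(k)}$ is the sum of the $k$ largest absolute entries.

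## 3 Sensitivity of performance measures for tail labels

Our bounds depend on how much a utility changes when one ground-truth label is flipped. Unlikely numbers of positives are discounted.

**Definition 3.1 (Sensitivity).** For $u\in[0,n]$, let $s(u)=\sqrt{1+u(1-u/n)}$ and

$$
\lambda^j(u)=\max\ |f^j_Q(a',b')-f^j_Q(a,b)|\,\exp\Big(-\frac{|a+b-u|}{2s(u)}\Big).
$$

The maximum is over $Q$ and over integer points of the rectangle with $(a',b')\in\{(a+1,b),(a,b+1)\}$. The *sensitivity* $\lambda_j$ is the maximum of $\lambda^j(u)$ over $u$ between $\mu_j$ and $\hat\mu_j$.

This is finite for every utility. It takes the place of $\Lambda_j/n$ in (3).

**Lemma 3.2.**

(a) If $\psi^j$ takes values in an interval of length $A$, then $\lambda_j\le A$.

(b) Let $\psi^j$ be $p$-Lipschitz. If $\Lambda_j\le L$ everywhere, then $\lambda_j\le L/n$. If $\mu_j/n$ and $\hat\mu_j/n$ stay in a compact interval of $(0,1)$, and $\Lambda_j\le L$ on a neighborhood of it, then $\lambda_j\le(L+o(1))/n$ as $n\to\infty$.

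(c) For macro-recall, macro-$F_\beta$ and macro-Jaccard, $\lambda^j(u)\le C/(m(1+u))$.

Part (a) covers macro-precision and coverage, which the regret bound of [1] excludes. All proofs are in the appendices.

## 4 Higher-order ETU approximation

### 4.1 A rule for one count

Let $X$ be a sum of $Q$ independent Bernoulli variables with parameters $x_1,\dots,x_Q$. Denote its law by $\nu$, its mean by $\mu$ and its variance by $v$. Fix $r\ge2$. We approximate $\mathbb Eg(X)$ using only $Q$ and the power sums $S_\ell=\sum_ix_i^\ell$ for $\ell\le r$.

Given an integer-valued base variable $Z$ and a degree $d\le r$, define a finitely supported signed measure $R$ of total mass one by

$$
R[g]=\sum_{\ell=0}^d\gamma_\ell\,\mathbb E\,\Delta^\ell g(Z),\qquad\text{where}\quad\sum_{\ell\ge0}\gamma_\ell\zeta^\ell=\frac{\mathbb E(1+\zeta)^X}{\mathbb E(1+\zeta)^Z}. \tag{4}
$$

The coefficients $\gamma_0,\dots,\gamma_d$ are computable from the power sums, because $\log\mathbb E(1+\zeta)^X=\sum_\ell(-1)^{\ell-1}S_\ell\zeta^\ell/\ell$.

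The choice of $Z$ and $d$ depends on $v=S_1-S_2$ and on two small absolute constants $c_0,c_1$, fixed in Appendix A.

- **Low variance, $v\le c_0r$.** Take $h=\lfloor r/2\rfloor$, $d=2h$ and the constant $Z=\lfloor\mu\rfloor-h$.
- **High variance, $v>c_0r$.** Take $d=\max\{2,\lfloor c_1r\rfloor\}$. Let $Z$ be a Bernoulli sum with the same mean and variance as $X$.

An explicit choice in the second case has parameter vector $(1-\alpha)\frac\mu Q\mathbf 1+\alpha\boldsymbol x^\circ$, where $\boldsymbol x^\circ=(1,\dots,1,\mu-\lfloor\mu\rfloor,0,\dots,0)$ sums to $\mu$. Its sum of squares is $\mu^2/Q+\alpha^2(\|\boldsymbol x^\circ\|_2^2-\mu^2/Q)$. This equals $S_2$ for some $\alpha\in[0,1]$, since the two endpoints minimize and maximize the sum of squares given $\mu$.

To measure the error, set

$$
\sigma=\sqrt{1+v},\qquad W(x)=e^{|x-\mu|/(2\sigma)},\qquad\|\chi\|_W=\sum_{x\in\mathbb Z}|\chi(x)|W(x).
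$$

**Lemma 4.1.** Let $H(x)=\sum_{y\le x}(\nu(y)-R(y))$. Then $\|H\|_W\le Ce^{-cr}$. Consequently, $\|\nu-R\|_W\le Ce^{-cr}$ and $\|R\|_W\le C$.

The norm of $H$ is a weighted Wasserstein distance. Its bound does not grow with $v$, although $X$ fluctuates on the scale $\sqrt v$.

### 4.2 The objective

Let $R_{T_j}$ and $R_{N_j}$ be the rules built from the estimates $\hat\eta_{ij}$ with $i\in I_j$ and $i\notin I_j$, respectively. The *order-$r$ approximation* is

$$
\Psi_r(\hat Y)=\sum_j(R_{T_j}\otimes R_{N_j})\big[f^j_{Q_j}\big].
$$

It depends on $\hat Y$ only through $Q_j$ and the sums $\sum_{i\in I_j}\hat\eta_{ij}^\ell$ for $\ell\le r$. The sums over the complement follow by subtraction from fixed totals. Changing one entry of $\hat Y$ updates these statistics in $O(r)$ operations, so the block coordinate ascent of [1] applies to $\Psi_r$.

## 5 Regret bounds

We first bound the approximation error. Let $\hat\Psi_{\rm ETU}$ denote the exact expected utility computed under the estimates $\hat\eta$.

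**Theorem 5.1.** For all utilities, all $r\ge2$ and all $\hat Y$,

$$
|\hat\Psi_{\rm ETU}(\hat Y)-\Psi_r(\hat Y)|\le Ce^{-cr}\sum_j\lambda_j.
$$

The estimation error enters through three quantities, each at most $\sum_j\lambda_jE_j$:

$$
\mathrm{Err}_{\rm top}=\sum_i\big\|(\lambda_j\xi_{ij})_{j\le m}\big\|_{(k)},\qquad
\mathrm{Err}_{\rm bias}=\sum_j\lambda_j|\hat\mu_j-\mu_j|,\qquad
\mathrm{Err}_{\rm var}=\sum_j\lambda_j\min\{E_j,\sqrt{E_j}\}.
$$

**Theorem 5.2 (Main theorem).** For all utilities and all $r\ge2$, every maximizer $\hat Y$ of $\Psi_r$ satisfies

$$
\mathrm{Reg}(\hat Y)\le C\Big(e^{-cr}\sum_j\lambda_j+\mathrm{Err}_{\rm top}+\mathrm{Err}_{\rm bias}+\mathrm{Err}_{\rm var}\Big). \tag{5}
$$

For $p$-Lipschitz utilities, $\hat Y$ also satisfies (3) up to an absolute factor. For an arbitrary $\hat Y$, both bounds hold after adding the optimization gap $\max\Psi_r-\Psi_r(\hat Y)$.

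Compared with (3), the factor $\sqrt n$ has become $e^{-cr}$. Errors outside the $k$ largest of each instance may cancel within a label, and otherwise they enter only through a square root. Budget-dependent bounds of this kind were known for precision@$k$ [15]. Lemma 3.2(b) and $\|\cdot\|_{(k)}\le\sqrt k\|\cdot\|_2$ give (2).

The proof also shows that maximizers of $\hat\Psi_{\rm ETU}$ satisfy (5) without its first term. This removes the $1/\sqrt n$ term from the bound for exact ETU in [1, Appendix C.4].

**Corollary 5.3.** For macro-recall, macro-$F_\beta$ and macro-Jaccard, (5) holds with every $\lambda_j$ replaced by $1/(m(1+\mu_j))$.

We next turn to lower bounds. An *$r$-statistic surrogate* consists of continuous maps $\phi^j:[0,1]\to\mathbb R^r$ and an arbitrary real function of

$$
\Big(Q_j,\ \sum_{i\in I_j}\phi^j(\hat\eta_{ij}),\ \sum_{i\notin I_j}\phi^j(\hat\eta_{ij})\Big)_{j\le m}.
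$$

The maps and the function may depend on $n$ and on the utility, but not on $\hat\eta$. The semi-empirical objective has $r=1$ and $\phi^j(x)=x$, and $\Psi_r$ has $\phi^j(x)=(x,\dots,x^r)$.

**Theorem 5.4.** Let $r\ge1$, $m=2$, $k=1$ and $n=100(r+1)$. For every $r$-statistic surrogate there are probabilities $\eta=\hat\eta$ at which some maximizer has macro-F1 regret at least $C^{-r}$.

Together with Corollary 5.3, this shows that $\Theta(\log(1/\varepsilon))$ statistics are necessary and sufficient to guarantee macro-F1 regret $\varepsilon$ for all test sizes when the probabilities are exact. The proof combines the Chebyshev example of Diakonikolas et al. [13], which concerns moments, with the Borsuk–Ulam theorem, which Wagstaff et al. [14] applied to sum decompositions of set functions.

**Proposition 5.5.** The following hold for suitable $p$-Lipschitz utilities with $\Lambda_j\le1$.

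(a) Let $n$ be even, $m=2$ and $k=1$. Every surrogate with $r=1$ and $\phi^j(x)=x$ has a maximizer with regret at least $c/\sqrt n$ at some $\eta=\hat\eta$.

(b) For each of $\mathrm{Err}_{\rm top}$, $\mathrm{Err}_{\rm bias}$ and $\mathrm{Err}_{\rm var}$, there is a family of problems on which every predictor that sees only $\hat\eta$ has worst-case regret at least a constant multiple of that term, and of larger order than the other two.

By (a), the rate in (1) cannot be improved without changing the objective. By (b), no method can drop an estimation term from (5).

## 6 Efficient inference

For an arbitrary utility, evaluating $\Psi_r$ requires a sum over a large grid. The standard metrics admit a cheaper rule.

**Definition 6.1.** A utility is *$A$-analytic* if, for each $Q$, the following hold on the real rectangle $[0,Q]\times[0,n-Q]$. First, $|f_Q|\le A$. Second, for each $b$ and each $0<a<Q$, the function $f_Q(\cdot,b)$ extends holomorphically to the disc $|z-a|<\frac12\min\{a,Q-a\}$, with modulus at most $A$. The same is required with the two arguments exchanged and $n-Q$ in place of $Q$.

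On such a disc, a nonnegative linear combination of confusion-matrix entries changes by at most half of its value. It therefore either vanishes identically, or stays in the right half-plane with modulus within a factor $2$ of that value. So a product of real powers of such combinations is holomorphic and changes by a bounded factor.

Precision, recall, $F_\beta$, Jaccard, balanced accuracy, G-mean and the Matthews coefficient are sums or differences of bounded products of this form. Coverage is constant on each disc. The macro-averages of all these metrics are thus $(C/m)$-analytic.

Define $\Psi_r^{\rm quad}$ like $\Psi_r$, but in the high-variance case use the Gauss quadrature rule of $\nu$ with $\lceil r/2\rceil$ nodes. This is a probability measure on $[0,Q]$ that matches the moments of $\nu$ up to order $2\lceil r/2\rceil-1$ and is computed from them [16]. If $\nu$ has fewer atoms, we use $\nu$ itself. The semi-empirical approximation of [1] is exactly the one-node Gauss rule.

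**Theorem 6.2.** If each $\psi^j$ is $A_j$-analytic, then maximizers of $\Psi_r^{\rm quad}$ satisfy (5) with its first term replaced by $e^{-cr}\sum_jA_j$. For the macro-averages above, this term is at most $Ce^{-cr}$.

Evaluating one label takes at most $(r+1)^2$ calls to the metric, $\mathrm{poly}(r)$ arithmetic operations, and at most two tridiagonal eigenproblems of order at most $\lceil r/2\rceil$. A pass of block coordinate ascent uses $O(nm)$ such evaluations. Approximation error $\varepsilon$ therefore costs a factor polylogarithmic in $1/\varepsilon$ over [1], independently of the label frequencies.

## 7 Discussion

The $1/\sqrt n$ term in the ETU regret comes from keeping a single statistic per label. A second statistic gives $1/n$, and logarithmically many give any prescribed accuracy, even for labels with a handful of positives.

The results have several limits:

- As in [1], the bounds concern global maximizers. We do not bound the optimization gap of block coordinate ascent.
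- The constants produced by our proofs are far from practical, and we report no experiments.
- Theorem 5.4 matches the upper bound only up to the constant in the exponent. It concerns continuous additive statistics that are chosen before seeing the estimates.
- Most utilities in Proposition 5.5 have a large constant $L_q$, which enters neither (3) nor (5).

## A Approximating sums of Bernoulli variables

We use the notation of Section 4.1. For finitely supported $\chi$, let $\chi^*(w)=\sum_x\chi(x)e^{w(x-\mu)}$, and let $M=\nu^*$. Define

$$
\Omega=\{w=\tau+\mathrm i\theta:\ \tau=\pm1/\sigma,\ |\theta|\le\pi\}.
$$

On $\Omega$ we have $|w|\le4$, $|w|\le(1+\sigma|\theta|)/\sigma$ and $c|w|\le|e^w-1|\le C|w|$.

### A.1 Preliminary estimates

**Lemma A.1.**

(a) For all complex $w$, $|M(w)|\le\exp(v(e^{|w|}-1-|w|))$.

(b) On $\Omega$, $|M(w)|\le Ce^{-\sigma^2\theta^2/14}$.

(c) On $|w|\le1$, $M=e^K$ with $K$ holomorphic, $K(0)=0$ and $|K|\le v$.

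*Proof.* The function $M$ is a product of factors $M_x(w)=(1-x)e^{-xw}+xe^{(1-x)w}$. Put $u=x(1-x)\le1/4$. All absolute central moments of order at least two of the Bernoulli variable are at most $u$, so

$$
|M_x(w)-1|\le u(e^{|w|}-1-|w|).
$$

This gives (a). For $|w|\le1$, the right side is at most $0.72u\le0.18$. Hence $|\log M_x|\le0.72u/0.82\le u$, which gives (c).

For (b), use $M_x(\tau)\le1+u\tau^2$ and $1-\cos\theta\ge2\theta^2/\pi^2$ to get

$$
|M_x(w)|^2=M_x(\tau)^2-2ue^{(1-2x)\tau}(1-\cos\theta)\le1+4u\tau^2-u\theta^2/7.
$$

Thus $|M(w)|\le\exp(2v\tau^2-v\theta^2/14)$. Finally, $v\tau^2\le1$ and $v\theta^2\ge\sigma^2\theta^2-\pi^2$. ∎

**Lemma A.2.** For finitely supported $\chi$,

$$
\|\chi\|_W\le C\sigma\max_{\tau=\pm1/\sigma}\int_{-\pi}^\pi|\chi^*(\tau+\mathrm i\theta)|\,d\theta.
$$

In particular, $\|\nu\|_W\le C$ and $\|\nu-\nu(\cdot-1)\|_W\le C/\sigma$.

*Proof.* Fourier inversion bounds $|\chi(x)|e^{\tau(x-\mu)}$ by the integral divided by $2\pi$. Choose the sign of $\tau$ to be that of $x-\mu$, and use $\sum_xe^{-|x-\mu|/(2\sigma)}\le C\sigma$. The two special cases have transforms $M$ and $(1-e^w)M$, so they follow from Lemma A.1(b). ∎

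**Lemma A.3.** Let $g$ be holomorphic with $|g|\le A$ on $|z|<\rho$, and let $\Pi$ be its Taylor polynomial of degree $D-1$. Then $|g(z)-\Pi(z)|\le2A(|z|/\rho)^D$ for $|z|\le\rho/2$, and $|\Pi(z)|\le2A(2|z|/\rho)^D$ for $|z|>\rho/2$.

*Proof.* The $\ell$-th coefficient has modulus at most $A\rho^{-\ell}$. Sum the geometric series. ∎

### A.2 Proof of Lemma 4.1

Put $\zeta=e^w-1$. Since $\nu-R$ has total mass zero, $H$ is finitely supported and $|H^*|=|M-R^*|/|\zeta|$.

**Low variance.** Let $c_0=e^{-14}/8$. Here $\gamma_\ell=\mathbb E\binom{X-Z}{\ell}$. By Newton's formula, $R[g]=\mathbb E\,\Pi(X)$, where $\Pi$ is the polynomial of degree at most $d$ that interpolates $g$ at $\lfloor\mu\rfloor-h,\dots,\lfloor\mu\rfloor+h$.

Take $g(x)=e^{w(x-\mu)}$ with $w\in\Omega$. An integer $x$ that is not a node has $y:=|x-\mu|\ge h\ge1$. Its distance to every node is at most $y+h+1\le3y$. On the convex hull of $x$ and the nodes, $|g^{(d+1)}|\le|w|^{d+1}e^{y+1}$. The Hermite–Genocchi remainder formula gives

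$$
|g(x)-\Pi(x)|\le\frac{(3|w|y)^{d+1}}{(d+1)!}e^{y+1}\le|w|e^{13y}.
$$

By Lemma A.1(a) and $h\ge r/3$,

$$
|M(w)-R^*(w)|\le|w|e^{-h}\,\mathbb Ee^{14|X-\mu|}\le2|w|\exp(-h+e^{14}v)\le2|w|e^{-r/5}.
$$

Lemma A.2 and $\sigma\le\sqrt{1+r}$ give $\|H\|_W\le Ce^{-cr}$.

**High variance.** Let $D=d+1\ge3$. We will take $c_1\le c_0/2$. If $d>2$, then $D\le2c_1r\le2c_1\sigma^2/c_0$. If $d=2$, then $D=3$. In both cases $D\le3\sigma^2$.

Let $M_Z$ and $K_Z$ be the functions of Lemma A.1 for $Z$. The difference $K-K_Z$ vanishes to order three at zero and is bounded by $2v$ on the unit disc. By the Schwarz lemma, $|K(w)-K_Z(w)|\le2v|w|^3$ there.

Write $\Gamma(\zeta)$ for the ratio in (4). For $|\zeta|\le1/2$ we have $|\log(1+\zeta)|\le2|\zeta|$, so $\Gamma$ is holomorphic and $|\Gamma(\zeta)|\le\exp(16v|\zeta|^3)$. Hence $|\Gamma|\le e^D$ on the disc of radius

$$
\rho=\frac12\Big(\frac{D}{3\sigma^2}\Big)^{1/3}\le\frac12.
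$$

Now $R^*=M_Z\sum_{\ell<D}\gamma_\ell\zeta^\ell$, and $M=M_Z\Gamma$ when $|\zeta|\le\rho/2$. The two cases of Lemma A.3 give, everywhere on $\Omega$,

$$
|M-R^*|\le3e^D(2|\zeta|/\rho)^D\max\{|M|,|M_Z|\}.
$$

Apply Lemma A.1(b) to both $X$ and $Z$. Then use Lemma A.2 and $\int_{\mathbb R}(1+|t|)^{D-1}e^{-t^2/14}dt\le(C\sqrt D)^D$. This yields

$$
\|H\|_W\le\sigma\Big(\frac{C\sqrt D}{\rho\sigma}\Big)^D\le\sigma\Big(\frac{C_1D}{\sigma^2}\Big)^{D/6}=\sqrt{C_1D}\,\Big(\frac{C_1D}{\sigma^2}\Big)^{(D-3)/6},
$$

where $C_1\ge1$ is an absolute constant that does not depend on $c_1$.

Set $c_1=c_0/(2eC_1)$. If $d=2$, the bound is a constant and $r<3/c_1$. If $d>2$, then $C_1D/\sigma^2\le1/e$ and $D\ge c_1r$. In both cases $\|H\|_W\le Ce^{-cr}$.

The remaining claims follow from $\nu-R=H-H(\cdot-1)$, from $W(x\pm1)\le e^{1/2}W(x)$, and from $\|\nu\|_W\le C$. ∎

## B Detailed regret analysis

### B.1 Proof of Lemma 3.2

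Part (a) is immediate. Let $P=a+b$.

For (b), at least one of $P/n$ and $(P+1)/n$ lies in $(0,1)$. The increment is at most $\Lambda_j/n$, evaluated at that point. This proves the first claim. For the second, if both points lie outside the neighborhood, the discount factor is $e^{-\Omega(\sqrt n)}$. The increment is bounded there, because a $p$-Lipschitz function is bounded.

For (c), the formulas

$$
\frac a{a+b},\qquad\frac{(1+\beta^2)a}{Q+\beta^2(a+b)},\qquad\frac a{Q+b}
$$

have increments at most $C/(1+P)$ on the rectangle. If $|P-u|\le(1+u)/2$, this is at most $C/(1+u)$. Otherwise the discount factor is at most $e^{-\sqrt{1+u}/4}\le C/(1+u)$. ∎

### B.2 Proof of Theorem 5.1

Fix a label and a prediction, and drop their indices. Consider any vector of probabilities whose sum $u$ lies between $\mu$ and $\hat\mu$. Let $W_T$ and $W_N$ be the weights of the two resulting counts.

The variance of each count is at most $u(1-u/n)$, so $\sigma_T,\sigma_N\le s(u)$. Clipping an argument moves it toward the mean of its count. Definition 3.1 therefore gives

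$$
|\Delta_1f(a,b)|,\ |\Delta_2f(a,b)|\le\lambda\,W_T(a)W_N(b)\qquad\text{for all }(a,b)\in\mathbb Z^2. \tag{6}
$$

Apply this with the probabilities $\hat\eta$, and decompose

$$
\nu_T\otimes\nu_N-R_T\otimes R_N=(\nu_T-R_T)\otimes\nu_N+R_T\otimes(\nu_N-R_N). \tag{7}
$$

Summation by parts gives $(\nu-R)[g]=-\sum_xH(x)\Delta g(x)$. By (6) and Lemma 4.1, the error for this label is at most

$$
\lambda\big(\|H_T\|_{W_T}\|\nu_N\|_{W_N}+\|R_T\|_{W_T}\|H_N\|_{W_N}\big)\le C\lambda e^{-cr}.
$$

Summing over labels completes the proof. ∎

### B.3 Misspecified probabilities

**Lemma B.1.** For each label and each predicted set $I$,

$$
\big|\mathbb E_{\hat\eta}f(T,N)-\mathbb E_\eta f(T,N)\big|\le C\lambda\Big(\sum_{i\in I}|\xi_i|+|\hat\mu-\mu|+\min\{E,\sqrt E\}\Big).
$$

*Proof.* For $\alpha\in[0,1]$, let $Y_i$ be independent Bernoulli variables with parameters $x_i=\eta_i+\alpha\xi_i$. Let $\Phi(\alpha)=\mathbb Ef(T,N)$ for the resulting counts. Inequality (6) holds along the whole path. By multilinearity,

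$$
\Phi'(\alpha)=\sum_{i\in I}\xi_i\,\mathbb E\Delta_1f(T-Y_i,N)+\sum_{i\notin I}\xi_i\,g_i,\qquad g_i=\mathbb E\Delta_2f(T,N-Y_i).
$$

By (6) and Lemma A.2, each expectation in the first sum is at most $C\lambda$ in absolute value. So is $\bar g=\mathbb E\Delta_2f(T,N)$.

Let $\nu_i$ be the law of $N-Y_i$, with scale $\sigma_i$ and weight $W_i$. Then

$$
\nu_N-\nu_i=x_i\big(\nu_i(\cdot-1)-\nu_i\big),\qquad\tfrac34\sigma_N^2\le\sigma_i^2\le\sigma_N^2,\qquad W_N\le e^{1/2}W_i.
$$

Lemma A.2 applied to $\nu_i$, together with (6), gives $|g_i-\bar g|\le C\lambda/\sigma_N$.

Put $E'=\sum_{i\notin I}|\xi_i|\le E$. Since $|\sum_{i\notin I}\xi_i|\le|\hat\mu-\mu|+\sum_{i\in I}|\xi_i|$, we obtain

$$
|\Phi'(\alpha)|\le C\lambda\Big(\sum_{i\in I}|\xi_i|+|\hat\mu-\mu|+\frac{E'}{\sigma_N}\Big).
$$

Finally,

$$
x_i(1-x_i)\ge\alpha(1-\alpha)\big(\eta_i(1-\hat\eta_i)+\hat\eta_i(1-\eta_i)\big)\ge\alpha(1-\alpha)|\xi_i|.
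$$

Thus $\sigma_N^2\ge1+\alpha(1-\alpha)E'$, and $\int_0^1E'\sigma_N^{-1}d\alpha\le\min\{E',\pi\sqrt{E'}\}$. ∎

### B.4 Proofs of Theorem 5.2 and Corollary 5.3

For every $\hat Y$,

$$
\mathrm{Reg}(\hat Y)\le\max\Psi_r-\Psi_r(\hat Y)+2\max|\Psi_{\rm ETU}-\Psi_r|. \tag{8}
$$

By Section B.2 and Lemma B.1, the contributions of label $j$ to the two objectives differ by at most

$$
C\lambda_j\Big(e^{-cr}+\sum_{i\in I_j}|\xi_{ij}|+|\hat\mu_j-\mu_j|+\min\{E_j,\sqrt{E_j}\}\Big). \tag{9}
$$

Each instance belongs to exactly $k$ of the sets $I_j$, so $\sum_j\lambda_j\sum_{i\in I_j}|\xi_{ij}|\le\mathrm{Err}_{\rm top}$. This proves (5).

Now let $\psi^j$ be $p$-Lipschitz, and let $\mu_T,\mu_N$ be the true means of the counts. Then

$$
|f(a,b)-f(\mu_T,\mu_N)|\le\frac{\Lambda_j(\mu_j/n)}n\big(|a-\mu_T|+|b-\mu_N|\big).
$$

Integrate this against the true law and against $|R_T|\otimes|R_N|$. Use $\|R\|_W\le C$, $|x-\mu|\le2\sigma W(x)$ and $\sigma\le C\sqrt n$. The estimated means differ from the true ones by at most $E_j$. So both contributions are within $C\Lambda_j(\mu_j/n)(\sqrt n+E_j)/n$ of $f(\mu_T,\mu_N)$, and (8) gives (3) up to a constant.

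For the corollary, if $|\hat\mu_j-\mu_j|\le(1+\mu_j)/2$, apply Lemma 3.2(c) in (9). Otherwise, both contributions are at most $C/m$ in absolute value, because $\|R\|_1\le C$. This is at most $2C|\hat\mu_j-\mu_j|/(m(1+\mu_j))$. ∎

## C Quadrature for analytic utilities

We prove Theorem 6.2. Let $g$ be a slice of an $A$-analytic utility, obtained by fixing one argument. We claim that the rule for the other count approximates $\mathbb Eg(X)$ within $CAe^{-cr}$. In the low-variance case this follows from Lemma 4.1.

In the high-variance case, $v\le\min\{\mu,Q-\mu\}$. So $g$ is holomorphic and bounded by $A$ on the disc of radius $v/2$ around $\mu$. Let $D=2\lfloor c_0r/(32e^4)\rfloor$. If $D=0$, then $r$ is bounded and the trivial bound $2A$ suffices. Otherwise, let $\Pi$ be the Taylor polynomial of $g$ at $\mu$ of degree $D-1$. Lemma A.3 and $|g|\le A$ give

$$
|g(x)-\Pi(x)|\le3A\big(4(x-\mu)/v\big)^D\qquad\text{on }[0,Q].
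$$

The Gauss rule is positive, and it integrates both $\Pi$ and $(x-\mu)^D$ exactly. With $\tau=\sqrt{D/v}\le1$, Lemma A.1(a) gives

$$
\mathbb E(X-\mu)^D\le D!\,\tau^{-D}\,\mathbb E\cosh(\tau(X-\mu))\le(e\sqrt{Dv})^D.
$$

Since $D\le v/(16e^4)$, the error is at most $6A(4e\sqrt{D/v})^D\le6Ae^{-D}$. This proves the claim.

Both kinds of rule have bounded $\ell_1$ norm, so (7) bounds the error for label $j$ by $CA_je^{-cr}$. Lemma B.1 and (8), applied to $\Psi_r^{\rm quad}$, complete the proof. ∎

## D Lower bounds

We use the following observation twice. Consider two problems and two candidate predictions, each with the same surrogate value in both problems. Suppose that in the first problem every prediction except the first candidate has regret at least $\varepsilon$, and likewise for the second problem and the second candidate. Then, in one of the problems, some maximizer has regret at least $\varepsilon$. Otherwise each candidate would have a strictly larger surrogate value than the other.

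### D.1 Proof of Theorem 5.4

Put $d=r+1$, so that $n=100d$.

**Step 1: two counts with equal statistics.** Let $\mathcal T$ be the Chebyshev polynomial of degree $d$ transplanted to $[0,1]$. Its leading coefficient is $2^{2d-1}$. The real polynomials $G$ of degree less than $d$ with $\max_{[0,1]}|G|=1/2$ form an $r$-dimensional sphere.

For each such $G$, the polynomial $\mathcal T+G$ alternates in sign at the $d+1$ extrema of $\mathcal T$. It therefore has $d$ simple roots $x_\ell(G)\in(0,1)$, which depend continuously on $G$. By the Borsuk–Ulam theorem, some $G$ satisfies

$$
\sum_\ell\phi^1(x_\ell(G))=\sum_\ell\phi^1(x_\ell(-G)).
$$

Let $X^\pm$ be the Bernoulli sums with parameters $x_\ell(\pm G)$, and let $\delta_b=\mathbb P(X^+=b)-\mathbb P(X^-=b)$. Since $\prod_\ell(z-x_\ell)=\mathbb E[z^{d-X}(z-1)^X]$, we have

$$
\sum_{b=0}^d\delta_b\,z^{d-b}(z-1)^b=2^{2-2d}G(z).
$$

Evaluating at a point of $[0,1]$ where $|G|=1/2$ gives $\sum_b|\delta_b|\ge2^{1-2d}$.

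**Step 2: an F1 gain distinguishes them.** Define

$$
g^\pm(y)=\mathbb E\Big[\frac{y+2}{y+2+X^\pm}-\frac y{y+1+X^\pm}\Big],\qquad U=g^+-g^-.
$$

With $\delta_{-1}=\delta_{d+1}=0$, partial fractions give

$$
U(y)=\sum_{b=0}^{d+1}\frac{\rho_b}{y+b+1},\qquad\rho_b=(b+1)\delta_b-(b-1)\delta_{b-1}.
$$

Since $|\delta_b|\le|\rho_b|+|\delta_{b-1}|$, Step 1 implies $\max_b|\rho_b|\ge2^{1-2d}/(d+2)^2$.

The polynomial $\Pi(y)=U(y)\prod_{\ell=1}^{d+2}(y+\ell)$ has degree at most $d+1$, and

$$
|\Pi(-b-1)|=|\rho_b|\,b!\,(d+1-b)!\ge|\rho_b|\,(d+1)!/2^{d+1}.
$$

Interpolate $\Pi$ at $y_u=190d+2u$ for $u=0,\dots,d+1$. Since $y_u+d+2\le200d$, Lagrange's formula gives

$$
|\Pi(-b-1)|\le\frac{(200d)^{d+1}}{(d+1)!}\max_u|\Pi(y_u)|\le\frac{(200d)^{2d+3}}{(d+1)!}\max_u|U(y_u)|.
$$

Using $(d+1)!\ge(d/e)^{d+1}$, we find an integer $n_1\in[95d,96d+1]$ with $|U(2n_1)|\ge C^{-d}$.

**Step 3: the two problems.** Let $n_2=n-n_1-1$, so that $d\le n_2<5d$. There are three types of instance:

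- $n_1$ instances of type 1, with probabilities $(1,0)$ for the two labels;
- $n_2$ instances of type 2, with probability $1$ for label 2. For label 1, $d$ of them have probabilities $x_\ell(\pm G)$, and the rest have probability $0$;
- one pivot, with probabilities $(1,\omega)$.

The two problems differ only in the sign $\pm$. The two candidates assign type 1 to label 1 and type 2 to label 2, and differ in the label given to the pivot. By Step 1, each candidate has the same statistics in both problems.

Write $F=2T/(Q+P)$, where $P=T+N\ge1$. Adding a positive instance to the predicted set raises $F$ by at least $1/(Q+P+1)$. Removing a negative instance does not lower it. Removing any instance lowers it by at most $2/(Q+P)$.

Starting from any prediction, first move the misassigned instances of type 1. Each move raises the sum of the two F-scores by at least $1/(2n+1)$. Then move those of type 2. Each such move raises the sum by at least

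$$
\frac1{2n_2+3}-\frac1{n_1}\ge\frac1{11d}-\frac1{95d}\ge\frac1{2n+1}.
$$

So every prediction other than the candidates has regret at least $1/(4n+2)$.

Giving the pivot to label 1 raises its expected F-score by $g^\pm(2n_1)$. This lies in $(0,1/n_1]$, because

$$
g^\pm(y)=\mathbb E\,\frac{y+2X^\pm+2}{(y+X^\pm+1)(y+X^\pm+2)}.
$$

Giving the pivot to label 2 raises its expected F-score by $(2\omega-1)/(2n_2+1)$. Since $n_1\ge2n_2+1$, we can choose $\omega\in[0,1]$ so that this equals $\frac12(g^++g^-)(2n_1)$.

The better candidate is then different in the two problems, and its margin in macro-F1 is $|U(2n_1)|/4\ge C^{-r}$. The observation above completes the proof. ∎

### D.2 Proof of Proposition 5.5

We use the standard bound $\mathbb E|\mathrm{Bin}(2\ell,\frac12)-\ell|\ge c\sqrt\ell$.

**(a)** Let $\kappa=\frac1{2n}\mathbb E|\mathrm{Bin}(n,\frac12)-\frac n2|$, so that $c/\sqrt n\le\kappa\le1/4$. Take $\psi^2=0$ and

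$$
\psi^1=(2q-1)\big(|p-\tfrac12|-\kappa\big)-nq(1-q).
$$

In one problem, all probabilities of label 1 equal $1/2$. In the other, half equal $0$ and half equal $1$. Label 2 is the same in both. The expectation of $|p-\frac12|-\kappa$ is $\kappa$ in the first problem and $-\kappa$ in the second.

Every prediction with $0<q<1$ has regret at least $1/2$. The predictions with $q=0$ and $q=1$ have the same statistics in both problems, and the wrong one has regret $2\kappa$. The observation above applies.

**(b)** In each construction $\lambda_j\le1/n$, and $\eta$ is drawn at random while $\hat\eta$ is fixed. A lower bound on the expected regret then holds for some realization. Fix $\varepsilon\in(0,1/2)$.

*The term $\mathrm{Err}_{\rm top}$.* Let $n$ and $m\ge2k$ be even, and take $\psi^j=t$ and $\hat\eta\equiv1/2$. Choose half of the labels uniformly at random. Give them probability $\frac12+\varepsilon$ on even instances and $\frac12-\varepsilon$ on odd ones, and do the opposite for the other labels. Every predictor has expected regret $k\varepsilon\ge\mathrm{Err}_{\rm top}$. Moreover, $\mathrm{Err}_{\rm bias}=0$, and $\mathrm{Err}_{\rm var}\le m\sqrt{\varepsilon/n}$ tends to zero as $n\to\infty$.

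For the other two terms, let $k=1$, $n\ge m$ and $\psi^m=0$. For $j<m$, take

$$
\psi^j=(2\min\{1,nq\}-1)\,g(p).
$$

The signs of these $m-1$ utilities can be chosen freely: predict label $j$ either on instance $j$ or nowhere, and use label $m$ for the remaining instances. Draw each of the first $m-1$ columns of $\eta$ independently and uniformly from two vectors under which $\mathbb Eg=\pm\kappa$. Every predictor then has expected regret $(m-1)\kappa$.

*The term $\mathrm{Err}_{\rm bias}$.* Take $g(p)=p-\frac12$, $\hat\eta\equiv\frac12$, and the constant columns $\frac12\pm\varepsilon$. The regret is $(m-1)\varepsilon\ge\mathrm{Err}_{\rm bias}$. The other two terms are at most $\varepsilon$ and $m\sqrt{\varepsilon/n}$, which are of smaller order as $m\to\infty$.

*The term $\mathrm{Err}_{\rm var}$.* Let $2\ell\le n$. Each estimated column has ones in its first $\ell$ positions and zeros elsewhere. The true column either equals it, or has $1/2$ in its first $2\ell$ positions and zeros elsewhere. Take

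$$
g(p)=|p-\ell/n|-\kappa,\qquad\kappa=\frac1{2n}\mathbb E\big|\mathrm{Bin}(2\ell,\tfrac12)-\ell\big|.
$$

The regret is at least $c(m-1)\sqrt\ell/n\ge c\,\mathrm{Err}_{\rm var}$. Moreover, $\mathrm{Err}_{\rm bias}=0$, and $\mathrm{Err}_{\rm top}\le\ell/n$ is of smaller order when $m/\sqrt\ell\to\infty$. ∎
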